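\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\A{{\bf A}}\def\B{{\bf B}}\def\D{{\bf D}}\def\E{{\bf E}}\def\G{{\bf G}}
\def\H{{\bf H}}\def\I{{\bf I}}\def\N{{\bf N}}\def\P{{\bf P}}\def\S{{\bf S}}
\def\Z{{\bf Z}}\def\RR{{\bf R}}\def\0{{\bf 0}}
\def\c{{\bf c}}\def\d{{\bf d}}\def\e{{\bf e}}\def\g{{\bf g}}\def\h{{\bf h}}
\def\k{{\bf k}}\def\q{{\bf q}}\def\r{{\bf r}}\def\s{{\bf s}}\def\u{{\bf u}}
\def\v{{\bf v}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\R{\mathbb{R}}\def\T{{\rm T}}\def\cT{\mathcal{T}}\def\cX{\mathcal{X}}
\def\lam{\boldsymbol{\lambda}}\def\om{\boldsymbol{\omega}}\def\bxi{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

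\begin{document}
\title{An arc-search interior-point algorithm with optimal worst-case
complexity for nonlinear constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper presents an arc-search interior-point algorithm for problems with a
nonconvex objective and nonconvex equality and inequality constraints. It
evaluates derivatives of order at most two. If the third derivatives are
Lipschitz continuous, it needs $O(\epsilon^{-4/3})$ iterations to reduce the
unscaled KKT residual to $\epsilon$ or to reach an approximate stationary point
of the constraint violation. An iteration consists of a fixed number of
evaluations and matrix decompositions. The bound is independent of the number of
variables, and its exponent is optimal. The best exponent previously available
for such problems from second derivatives was $3/2$. Compared with Yang's finite
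termination theorem for arc-search, the result needs no invertibility assumption
on the Hessian, uses a weaker constraint qualification, and gives approximate
second-order optimality. The main tool is a twice corrected search arc, along
which the penalty-barrier function stays close to a cubic polynomial as the
barrier parameter tends to zero.
\end{abstract}

\section{Introduction}

Interior-point methods are a standard tool for nonlinear optimization
\cite{bhn99,ettz96,wb06}. Most of them move along straight lines. Arc-search
methods, developed for linear programming in \cite{yang13}, move along curves
that bend with the constraints. Yamashita, Iida and Yang \cite{yiy22} carried
this idea to nonlinear problems, and Yang \cite{yang24} showed how to dispense
with the third derivatives that their method evaluates. The main theorem of
\cite{yang24} states that the KKT residual falls below any given tolerance after
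finitely many iterations. It assumes that the iterates are bounded (B1), that
the constraint gradients are uniformly independent along the iterates (B2), that
a condensed Hessian of the Lagrangian has a bounded inverse (B3), and that the
merit function has a Lipschitz derivative along the arcs (B4). The rate of
decrease in that theorem depends on the tolerance in an unspecified way, so it
gives no order for the number of iterations. Assumption (B3) fails for very
simple nonconvex problems, and the point found may be a maximizer.

Iteration bounds are known for other methods that use second derivatives. Hinder
and Ye \cite{hy18} find an approximate Fritz John point of an inequality
constrained problem in $O(\epsilon^{-7/4})$ iterations, with no constraint
qualification. Under uniform rank conditions, $O(\epsilon^{-3/2})$ bounds were
obtained by Dimou and O'Neill \cite{do26} for equality constraints and by Pei et
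al.\ \cite{pei26} for inequality constraints. For convex problems with a Slater
point, Hamad and Hinder \cite{hh26} give $\tilde O(\epsilon^{-2/3})$. These
results assume Lipschitz Hessians. The high-order methods of \cite{bgmst16,cgt17}
profit from more smoothness, but they do so by evaluating higher derivatives.
Without constraints, the exponent $4/3$ can be reached from second derivatives:
Doikov and Grapiglia \cite{dg25} obtain it with a factor that depends on the
dimension, and He and Zhang \cite{hz26}, in the work closest to ours, obtain a
dimension-free $\tilde O(\epsilon^{-4/3})$ bound by a proximal Newton method.
These bounds do not transfer to constrained problems through a penalty or barrier
function, because the Lipschitz constants of such a function grow like negative
powers of the barrier parameter.

In this paper, we prove the bound $O(\epsilon^{-4/3})$, with no logarithmic
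factor, for an arc-search interior-point algorithm applied to general nonlinear
constraints. More generally, the bound is $O(\epsilon^{-(3+\nu)/(2+\nu)})$ when
the third derivatives are H\"older continuous with exponent $\nu\in[0,1]$. The
algorithm evaluates no third derivative and uses neither $\nu$ nor any other
problem constant. Theorem~\ref{main} improves the theorem of \cite{yang24} in
that (a) finite termination is replaced by an explicit bound with the optimal
exponent; (b) Assumptions (B3) and (B4) are removed; (c) the gradients of the
equality constraints enter the constraint qualification only at feasible points;
and (d) the computed KKT points satisfy an approximate second-order necessary
condition. For convex problems and $\nu=1$, the same algorithm needs
$O(\epsilon^{-1/3})$ iterations.

Several ingredients are borrowed. The merit function is that of Fiacco and
McCormick \cite{fm68}. Second-order corrections and searches along the resulting
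arcs go back to Mayne and Polak \cite{mp82}, and we scale the corrections by the
slacks as in \cite{bhn99}. Composing the objective with a curved step is standard
on manifolds \cite{ams08}. Letting the regularization grow with the multipliers
follows \cite{hy18}. The use of third-order smoothness without third derivatives
appears in \cite{cdhs17,hz26,nesterov21}. In particular, we take from
\cite{cdhs17} the two-sided negative curvature step and the strategy of turning
the breakdown of a fast local method into descent, and we share the proximal
Newton approach with \cite{hz26}. The main new step is Lemma~\ref{cubic}. It shows
that after two corrections the merit function is nearly cubic on an ellipsoid
large enough to give the unconstrained rate.

Our theorem concerns a new algorithm, not those of \cite{yang24}, which can be
undefined without (B3). The exponent $4/3$ requires one more order of smoothness
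than \cite{do26,hh26,hy18,pei26,yang24}, and unlike \cite{hh26,hy18} we need a
linear independence condition. The numerical constants are chosen to keep the
proofs short, and we report no computational tests.

The paper proceeds as follows. Section~\ref{sec:problem} states the problem and
the stopping criteria. Section~\ref{sec:algorithm} constructs the arc and the
algorithm. Section~\ref{sec:convergence} proves the iteration bound.
Section~\ref{sec:examples} gives three examples, the last of which shows that the
bound is sharp. Section~\ref{sec:conclusions} concludes.

\section{Problem description}\label{sec:problem}

Vectors and matrices are written in bold, $\e$ is a vector of ones, and $\S$ and
$\Z$ are the diagonal matrices formed from $\s$ and $\z$. The symbol $\|\cdot\|$
stands for the Euclidean norm and the norms it induces. Primes denote
derivatives, viewed as multilinear maps, and $\cT[\u]^3=\cT[\u,\u,\u]$. For a
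positive definite matrix $\G$ and an $i$-linear map $\cT$, we put
\[
\|\u\|_{\G}=(\u^{\T}\G\u)^{1/2},\qquad
\|\cT\|_{\G}^*=\max\{\|\cT[\u_1,\ldots,\u_i]\| :
\|\u_1\|_{\G},\ldots,\|\u_i\|_{\G}\le1\}.
\]
In this notation gradients are linear forms and symmetric matrices are bilinear
forms.

The problem to be solved is
\begin{equation}\label{NP}
\min\ f(\x)\qquad\text{s.t.}\qquad \h(\x)=\0,\quad \g(\x)\ge\0,
\end{equation}
where $f:\R^n\to\R$, $\h:\R^n\to\R^m$ and $\g:\R^n\to\R^p$ are three times
continuously differentiable, $m\ge0$ and $p\ge1$. Let $\c=(\h,\g)$, and let
$\nabla\c=[\nabla\h,\nabla\g]$ be the matrix whose columns are the constraint
gradients. With multipliers $\lam=(\y,\z)$, the Lagrangian is
$L(\x,\lam)=f(\x)-\lam^{\T}\c(\x)$. We always take the slack vector to be
$\s=\g(\x)$, as in the warm restart of \cite{yang24}. The KKT residual is then
\[
\k(\x,\lam)=\big(\nabla_{\x}L(\x,\lam),\ \h(\x),\ \Z\s\big).
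\]
We call $(\x,\lam)$ an \emph{$\epsilon$-KKT point} if $\s>\0$, $\z>\0$ and
$\|\k(\x,\lam)\|\le\epsilon$. The merit function of \cite{yang24} is
$\phi=\|\k\|^2$, so the tolerance used there is our $\epsilon^2$.

Our assumptions will not imply that (\ref{NP}) is feasible. We therefore also
consider the feasibility problem and its KKT residual,
\begin{equation}\label{FP}
\min\ \tfrac12\|\h(\x)\|^2\quad\text{s.t.}\quad\g(\x)\ge\0,
\qquad
\k_F(\x,\z)=\big(\nabla\h(\x)\h(\x)-\nabla\g(\x)\z,\ \Z\s\big).
\end{equation}
We call $(\x,\z)$ an \emph{infeasible $\epsilon$-stationary point} if $\s>\0$,
$\z>\0$, $\h(\x)\ne\0$ and $\|\k_F(\x,\z)\|\le\epsilon\|\h(\x)\|$. This says that
$(\x,\z/\|\h(\x)\|)$ is an $\epsilon$-KKT point for the minimization of $\|\h\|$
subject to $\g\ge\0$. Problem (\ref{FP}) is an instance of (\ref{NP}) with no
equality constraints, so every construction below applies to it as well.

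\section{The arc-search interior-point algorithm}\label{sec:algorithm}

The algorithm works in stages $\ell=0,1,2,\ldots$, with parameters
\begin{equation}\label{param}
\mu=8^{-\ell},\qquad \tau=\frac{4^{-\ell}}{100},\qquad \delta=\frac{\tau}{500}.
\end{equation}
Here $\mu$ is the barrier parameter, $\tau$ sets the size of the steps, and
$\delta^2$ is the decrease required per iteration. Since
$(\ell+1)^3\le8\cdot2^{\ell}$, we have
\begin{equation}\label{small}
\frac{\mu}{100}\le\tau\le\frac{\sqrt\mu}{100},\qquad
a^3\tau\le\frac{\sqrt\mu}{30}\quad\text{for }1\le a\le\sqrt{\ell+1}.
\end{equation}
The merit function of the stage is
\[
\psi(\x)=f(\x)+\frac{\|\h(\x)\|^2}{2\mu}-\mu\sum_{i=1}^p\ln g_i(\x),
\]
with $\psi(\x)=+\infty$ unless $\g(\x)>\0$. Given a point $\x$ with $\g(\x)>\0$
and a regularization parameter $\kappa>0$, we define
\begin{equation}\label{metric}
\begin{gathered}
\bar\lam=(\bar\y,\bar\z)=\big(-\h(\x)/\mu,\ \mu\S^{-1}\e\big),\qquad
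Y=1+\|\bar\lam\|,\qquad \gamma=\kappa Y,\\
\D={\rm diag}(\mu\e,\s),\qquad \A=\D^{-1}\nabla\c(\x)^{\T},\qquad
\G=\mu\A^{\T}\A+\gamma\I .
\end{gathered}
\end{equation}
Direct differentiation gives
\begin{equation}\label{dpsi}
\nabla\psi(\x)=\nabla_{\x}L(\x,\bar\lam),\qquad
\nabla^2\psi(\x)=\nabla_{\x}^2L(\x,\bar\lam)+\mu\A^{\T}\A .
\end{equation}
The multiplier that the algorithm reports at $\x$ is
\begin{equation}\label{mult}
\lam=(\y,\z)=\bar\lam+\mu\D^{-1}\A\G^{-1}\nabla\psi(\x).
\end{equation}
We say that $\x$ is \emph{centered}, for the current $\ell$ and $\kappa$, if
\begin{equation}\label{centered}
\|\nabla\psi(\x)\|_{\G}^*\le\tau\qquad\text{and}\qquad
\nabla_{\x}^2L(\x,\lam)+20\,\G\succeq\0 .
\end{equation}
The first condition has the following meaning.

\begin{lemma}\label{dual}
If $\|\nabla\psi(\x)\|_{\G}^*\le\tau$, then
\[
\|\nabla_{\x}L(\x,\lam)\|\le\tau\sqrt\gamma,\qquad
\|\D(\lam-\bar\lam)\|\le\mu/100 .
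\]
In particular, $\|\h(\x)+\mu\y\|\le\mu/100$ and $0.99\mu\le z_is_i\le1.01\mu$
for all $i$.
\end{lemma}
\begin{proof}
Let $\v=\G^{-1}\nabla\psi(\x)$, so that
$\mu\|\A\v\|^2+\gamma\|\v\|^2\le\tau^2$. By (\ref{dpsi}) and (\ref{mult}),
$\nabla_{\x}L(\x,\lam)=\G\v-\mu\A^{\T}\A\v=\gamma\v$ and
$\D(\lam-\bar\lam)=\mu\A\v$. The two bounds follow, the second by
(\ref{small}). Finally, $\D(\lam-\bar\lam)=(\mu\y+\h(\x),\ \Z\s-\mu\e)$.
\end{proof}

We now construct the arc at $\x$. Let
\[
\E={\rm diag}\big((\mu+\|\h(\x)\|)\e,\ \s\big),\qquad
\N=\nabla\c(\x)^{\T}\nabla\c(\x)+\E^2,\qquad \P=\nabla\c(\x)\N^{-1}.
\]
The matrix $\N$ is always positive definite. Denote the linearization error of
the constraints by $\om(\u)=\c(\x+\u)-\c(\x)-\nabla\c(\x)^{\T}\u$. A step $\d$ is
corrected twice, with one decomposition of $\N$:
\begin{equation}\label{arc}
\u_1(\d)=\d-\P\om(\d),\qquad \u_2(\d)=\d-\P\om(\u_1(\d)),\qquad
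\RR(\d)=\x+\u_2(\d).
\end{equation}
The search arc with tangent $\d$ is $\alpha\mapsto\RR(\alpha\d)$. Its second
derivative at $\alpha=0$ is $-\P\,\c''(\x)[\d,\d]$, so it responds to the
curvature of the constraints as the ellipse of \cite{yiy22,yang24} does. The
second correction also compensates the third-order error. Let
\[
\Psi(\d)=\psi(\RR(\d)),\qquad \chi(\d)=\Psi(\d)+\|\d\|_{\G}^2,\qquad
\B=\nabla^2\chi(\0).
\]
Note that $\Psi\le\chi$ and $\Psi(\0)=\chi(\0)=\psi(\x)$.

The basic unit of the algorithm is a \emph{cycle}, in which Newton's method is
applied to $\chi$. If a test shows that Newton's method may not converge quickly,
a few arcs are searched instead. To \emph{try} a finite set of steps \emph{at
level $j$} means to end the cycle as follows. If one of these steps $\d$ satisfies
\begin{equation}\label{accept}
\Psi(\d)\le\Psi(\0)-j\delta^2,
\end{equation}
the outcome is \emph{descent} and the new iterate is $\RR(\d)$. Otherwise the
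outcome is \emph{failure} and the iterate does not change.

\begin{algorithm}[One cycle]\label{cycle}
Input: $\x$ with $\g(\x)>\0$, $\ell$ and $\kappa$.
\begin{enumerate}
\item If $\u^{\T}\B\u<1$ for some $\u$ with $\|\u\|_{\G}=1$, try $\pm2\delta\u$
at level $1$.
\item Now $\B\succeq\G$. Let $\bxi^1=-\B^{-1}\nabla\chi(\0)$. If
$\|\bxi^1\|_{\B}>3\delta$, put $\u=\bxi^1/\|\bxi^1\|_{\B}$ and try $\pm\delta\u$,
$\pm2\delta\u$ at level $1$.
\item Put $\d^0=\0$ and $\H^0=\B$. For $j=1,\ldots,\ell+1$:
\begin{enumerate}
\item Let $\bxi^j=-(\H^{j-1})^{-1}\nabla\chi(\d^{j-1})$ and
$\d^j=\d^{j-1}+\bxi^j$. If $\Psi(\d^j)=+\infty$, end with failure. Otherwise let
$\H^j=\nabla^2\chi(\d^j)$.
\item If $|\u^{\T}(\H^j-\H^{j-1})\u|>2^{-j-2}$ for some $\u$ with
$\|\u\|_{\B}=1$, put $\v_0=\bxi^j/\|\bxi^j\|_{\B}$, $\v_1=(\v_0+\u)/2$ and
$\v_2=(\v_0-\u)/2$, and try the six steps $\pm\tau\sqrt j\,\v_i$, $i=0,1,2$, at
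level $j$.
\end{enumerate}
\item If $\Psi(\d^{\ell+1})\le\Psi(\0)$ and $\RR(\d^{\ell+1})$ is centered, end
with outcome \emph{success} and new iterate $\RR(\d^{\ell+1})$. Otherwise end
with failure.
\end{enumerate}
\end{algorithm}

If the condition in Step 3(b) has not occurred up to index $j$, then
$\|\H^j-\B\|_{\B}^*\le\sum_{i\ge1}2^{-i-2}=1/4$, so
\begin{equation}\label{Hpos}
\H^j\succeq\tfrac34\B .
\end{equation}
Hence every linear system in a cycle is nonsingular. A \emph{run} repeats cycles
until one of them succeeds.

\begin{algorithm}[One run]\label{run}
Input: $\x$ with $\g(\x)>\0$, and $\ell$.
\begin{enumerate}
\item Set $\kappa=\mu$.
\item Perform a cycle. After descent, update $\x$ and repeat this step. After
failure, double $\kappa$ and repeat this step. After success, return the new
iterate and its multiplier (\ref{mult}).
\end{enumerate}
\end{algorithm}

\begin{algorithm}[The arc-search interior-point algorithm]\label{mainAlgo}
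Input: $\epsilon\in(0,1]$ and $\x=\x^0$ with $\g(\x^0)>\0$. For
$\ell=0,1,2,\ldots$:
\begin{enumerate}
\item If $\|\h(\x)\|^2>\mu$, update $(\x,\z)$ by a run on problem (\ref{FP}), and
stop if the result is an infeasible $\epsilon$-stationary point.
\item If now $\|\h(\x)\|^2\le\mu$, update $(\x,\lam)$ by a run on problem
(\ref{NP}), and stop if the result is an $\epsilon$-KKT point.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{cost}
A cycle that ends in Step 1 or 2 counts as one \emph{iteration}. In any other
cycle, each pass through Step 3 counts as one iteration. By the chain rule,
$\Psi$ and its first two derivatives at $\d$ are determined by $f$, $\c$ and
their first two derivatives at $\x$, $\x+\d$, $\x+\u_1(\d)$ and $\RR(\d)$. The
matrix tests are symmetric eigenvalue problems. An iteration therefore costs a
fixed number of evaluations and matrix decompositions, and the bounds below hold
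for these counts as well.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

The iterates depend on $\epsilon$ only through the time of stopping. Let $\cX$ be
a set that contains all of them. It need not contain the rejected trial points.

\medskip\noindent{\bf Assumptions}
\begin{itemize}
\item[(H1)] There are $M\ge1$ and $\nu\in[0,1]$ such that, on the unit ball
around each $\x\in\cX$, the functions $f$, $\c$ and their derivatives up to order
three have norm at most $M$, and the third derivatives are H\"older continuous
with exponent $\nu$ and constant $M$.
\item[(H2)] There is $\sigma\in(0,1]$ such that, for all $\x\in\cX$ and all
$(\y,\z)$,
\[
\|\nabla\h(\x)\y+\nabla\g(\x)\z\|^2+\|\h(\x)\|^2\|\y\|^2+\|\S\z\|^2
\ge\sigma^2\|(\y,\z)\|^2 .
\]
\end{itemize}

\begin{remark}\label{compare}
Suppose that the iterates are bounded, as in (B1) of \cite{yang24}, and let $\cX$
be their closure. Then (H1) holds with $\nu=0$, and it holds with $\nu=1$ if the
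data are four times continuously differentiable. By compactness, (H2) holds if
and only if the linear independence constraint qualification (LICQ) holds at the
feasible points of $\cX$, and the gradients of the active \emph{inequalities} are
independent at its other points.

Assumption (B2) is applied in \cite{yang24} to the inequalities whose slacks tend
to zero. Read in this way, it asks that all equality gradients and the active
inequality gradients be independent at every point of $\cX$. It therefore gives
(H2) even with the term $\|\h(\x)\|^2\|\y\|^2$ deleted.
\end{remark}

\begin{remark}
The algorithm may also be applied in the variables $(\x,\s)$ to the constraints
$\h(\x)=\0$, $\g(\x)-\s=\0$, $\s\ge\0$. Then any $\x^0$ is an admissible start.
If these iterates are bounded, (H2) follows from LICQ at the feasible points of
(\ref{NP}) alone.
\end{remark}

Assumptions (H1) and (H2) are in force throughout this section. Problem
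(\ref{FP}) inherits them, with a larger $M$ and with $\y=\0$, so
Lemmas~\ref{arcest}--\ref{nofail} apply to both problems. The letters $C$ and
$C_i$ denote constants that depend only on $M$, $\sigma$, $p$ and
$\min_ig_i(\x^0)$. The value of $C$ may change between occurrences.

We first estimate how the constraints vary along the arc. Fix an iterate $\x$,
and define $\theta$, $\r$ and $\q$ by
\[
\theta(\d)=L(\RR(\d),\bar\lam),\qquad
\r(\d)=\D^{-1}\big(\c(\RR(\d))-\c(\x)\big)=\A\d+\q(\d).
\]
Substituting $\c(\RR(\d))=\c(\x)+\D\r(\d)$ into $\psi$ gives
\begin{equation}\label{split}
\Psi(\d)=\Psi(\0)+\theta(\d)-\theta(\0)+\mu\,b(\r(\d)),
\end{equation}
where
\[
b(\r)=\frac12\sum_{i\le m}r_i^2+\sum_{i>m}\big(r_i-\ln(1+r_i)\big).
\]

\begin{lemma}\label{arcest}
There is $C_1\ge1$ such that, for $\|\d\|\le1/C_1$,
\begin{gather}
\|\RR'(\d)-\I\|\le C_1\|\d\|,\qquad \|\RR''(\d)\|\le C_1,\label{Rest}\\
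\|\theta''(\0)\|\le C_1Y,\qquad
\|\theta'''(\d)-\theta'''(\0)\|\le C_1Y\|\d\|^{\nu},\label{thest}\\
\|\q^{(i)}(\d)\|\le C_1Y\left(\|\d\|^{\max\{2-i,0\}}
+\frac{\|\d\|^{3+\nu-i}}{\mu}\right),\qquad i=0,1,2,3.\label{qest}
\end{gather}
\end{lemma}
\begin{proof}
By (H2), $\N\succeq\sigma^2\I$. Since $\nabla\c^{\T}\nabla\c\preceq\N$ and
$\E^2\preceq\N$, we have $\|\P\|\le1/\sigma$ and $\|\E\N^{-1}\|\le1/\sigma$. The
definition of $Y$ gives
\begin{equation}\label{Dinv}
\|\D^{-1}\|\le Y/\mu,\qquad \|\D^{-1}\E\|\le Y .
\end{equation}
For $\|\u\|\le1$ we have $\|\om(\u)\|\le M\|\u\|^2/2$ and
$\|\om'(\u)\|\le M\|\u\|$. On the ball $\|\d\|\le\sigma/(2M)$ it follows that
$\|\u_1\|,\|\u_2\|\le2\|\d\|\le1$, and then that
\begin{equation}\label{orders}
\|\u_1-\d\|\le C\|\d\|^2,\quad \|\u_2-\u_1\|\le C\|\d\|^3,\quad
\|\om(\u_2)-\om(\u_1)\|\le C\|\d\|^4 .
\end{equation}
By (H1) and the chain rule, the maps $\RR$, $\om\circ\u_1$, $\om\circ\u_2$,
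$f\circ\RR$ and $\c\circ\RR$ have derivatives of orders one to three bounded by
$C$ on this ball, and their third derivatives are $\nu$-H\"older with constant
$C$. Together with $\RR'(\0)=\I$, this proves (\ref{Rest}) and (\ref{thest}).

We have $\c(\RR(\d))-\c(\x)=\nabla\c(\x)^{\T}\u_2+\om(\u_2)$ and
$\nabla\c(\x)^{\T}\P=\I-\E^2\N^{-1}$. Hence
\[
\q(\d)=(\D^{-1}\E)(\E\N^{-1})\,\om(\u_1)+\D^{-1}\big(\om(\u_2)-\om(\u_1)\big).
\]
The map $\om\circ\u_1$ and its first derivative vanish at $\0$, so its $i$-th
derivative is bounded by $C\|\d\|^{\max\{2-i,0\}}$. By (\ref{orders}), the map
$\om\circ\u_2-\om\circ\u_1$ and its first three derivatives vanish at $\0$. By
Taylor's theorem, its $i$-th derivative is bounded by $C\|\d\|^{3+\nu-i}$. Now
(\ref{Dinv}) gives (\ref{qest}).
\end{proof}

Define the threshold
\begin{equation}\label{kbar}
\bar\kappa=2000\,C_1^2\,\tau^{2(1+\nu)/(3+\nu)} .
\end{equation}
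The exponent is at most one, so (\ref{small}) gives $\bar\kappa\ge20C_1^2\mu$.
The next lemma says that, above this threshold, $\Psi'''$ is almost constant on
the region that a cycle explores. It holds however large $Y$ is.

\begin{lemma}\label{cubic}
Let $\kappa\ge\bar\kappa$ and $\cT=\theta'''(\0)$. Then $\B\preceq3\G/\mu$. If
$1\le a\le\sqrt{\ell+1}$ and $\|\d\|_{\G}\le a\tau$, then $\|\r(\d)\|\le1/20$,
$\g(\RR(\d))>\0$, and
\begin{gather}
\|\q^{(i)}(\d)\|_{\G}^*\le\frac{a^{4-i}\tau^{2-i}}{10\mu},\qquad i=0,1,2,3,
\label{qG}\\
\|\Psi'''(\d)-\cT\|_{\G}^*\le\frac a\tau .\label{key}
\end{gather}
For $i=0$, the left side of (\ref{qG}) means $\|\q(\d)\|$.
\end{lemma}
\begin{proof}
Put $\rho=\tau/\sqrt\gamma$, so that $\|\d\|\le a\rho$. We claim that
\begin{equation}\label{three}
a\rho\le\frac1{20C_1},\qquad \frac{Y\mu}{\gamma}\le\frac1{20C_1},\qquad
\frac{Y\rho^{1+\nu}}{\gamma}\le\frac1{20C_1}.
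\end{equation}
Indeed, $\gamma=\kappa Y\ge\kappa$, so the three left sides are at most
$\sqrt{\mu/\kappa}/30$, $\mu/\kappa$ and $\tau^{1+\nu}\kappa^{-(3+\nu)/2}$,
respectively. The claim follows from $\kappa\ge20C_1^2\mu$ and (\ref{kbar}). In
particular, Lemma~\ref{arcest} applies at $\d$.

Since $\G\succeq\gamma\I$, the norm $\|\cdot\|_{\G}^*$ of an $i$-linear map is at
most $\gamma^{-i/2}$ times its Euclidean norm. Also
$\rho^{2-i}\gamma^{-i/2}=\tau^{2-i}/\gamma$, and
$\rho^{\max\{2-i,0\}}\le\rho^{2-i}$ because $\rho\le1$. Thus (\ref{qest}) gives
\[
\|\q^{(i)}(\d)\|_{\G}^*\le
C_1\left(\frac{Y\mu}{\gamma}+\frac{Y\rho^{1+\nu}}{\gamma}\right)
\frac{a^{4-i}\tau^{2-i}}{\mu},
\]
which proves (\ref{qG}). In the same way, (\ref{thest}) gives
\begin{equation}\label{thG}
\|\theta'''(\d)-\cT\|_{\G}^*\le
C_1\frac{Y\rho^{1+\nu}}{\gamma}\,\frac{a^\nu}{\tau}\le\frac{a}{20\tau}.
\end{equation}
From $\mu\A^{\T}\A\preceq\G$, (\ref{qG}) and (\ref{small}), we get
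\[
\|\r(\d)\|\le\frac{a\tau}{\sqrt\mu}+\frac{a^4\tau^2}{10\mu}\le\frac1{20},\qquad
\|\r'(\d)\|_{\G}^*\le\frac1{\sqrt\mu}+\frac{a^3\tau}{10\mu}
\le\frac{1.01}{\sqrt\mu}.
\]
Hence $g_i(\RR(\d))=s_i(1+r_{m+i}(\d))>0$. On $\|\r\|\le1/20$ the separable
function $b$ satisfies $\|b'\|\le1$, $\|b''\|\le2$ and $\|b'''\|\le3$. As
$\r''=\q''$ and $\r'''=\q'''$, the chain rule yields
\begin{align*}
\mu\|(b\circ\r)'''(\d)\|_{\G}^*
&\le\mu\left(3\,\frac{1.01^3}{\mu^{3/2}}
+6\,\frac{1.01}{\sqrt\mu}\,\frac{a^2}{10\mu}+\frac{a}{10\mu\tau}\right)\\
&\le\frac{4a^2}{\sqrt\mu}+\frac{a}{10\tau}\le\frac{a}{4\tau},
\end{align*}
where the last step uses (\ref{small}). With (\ref{split}) and (\ref{thG}), this
proves (\ref{key}).

Finally, $b'(\0)=\0$, $b''(\0)=\I$ and $\r'(\0)=\A$, so
$\Psi''(\0)=\theta''(\0)+\mu\A^{\T}\A$. By (\ref{thest}) and (\ref{three}),
$\theta''(\0)\preceq(\gamma/\mu)\I$. Therefore $\Psi''(\0)\preceq\G/\mu$ and
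$\B\preceq3\G/\mu$.
\end{proof}

The test (\ref{centered}) at a new point uses the matrix $\G$ of that point. The
following lemma transfers information from $\Psi$ to this test.

\begin{lemma}\label{transfer}
Let $\kappa\ge\bar\kappa$. If $\|\d\|_{\G}\le\tau$,
$\|\Psi'(\d)\|_{\G}^*\le\tau/2$ and $\Psi''(\d)\succeq-2\G$, then
$\x_+=\RR(\d)$ is centered.
\end{lemma}
\begin{proof}
A subscript $+$ marks the quantities (\ref{metric}) and (\ref{mult}) at $\x_+$.
We use Lemma~\ref{cubic} and (\ref{three}) with $a=1$, and write $\r=\r(\d)$. The
diagonal entries of $\D_+^{-1}\D$ are $1$ or $1/(1+r_i)$, so they lie in
$[20/21,20/19]$. Moreover $\bar y_{+,i}=\bar y_i-r_i$ and
$\bar z_{+,i}=\bar z_i/(1+r_{m+i})$. Hence $|Y_+-Y|\le Y/19$ and
$0.9\gamma\le\gamma_+\le1.1\gamma$. By (\ref{Rest}), $\|\RR'(\d)-\I\|\le1/20$, so
$\RR'(\d)$ is invertible.

Let $\|\v\|_{\G}=1$ and $\u=\RR'(\d)\v$. Then
$\A_+\u=\D_+^{-1}\D(\A\v+\q'(\d)\v)$, and therefore
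\begin{equation}\label{normcomp}
\|\u\|_{\G_+}\ge0.9\big(\mu\|\A\v+\q'(\d)\v\|^2+\gamma\|\v\|^2\big)^{1/2}
\ge0.9\Big(1-\frac{\tau}{10\sqrt\mu}\Big)\ge\frac12 .
\end{equation}
Every vector is a multiple of such a $\u$, and
$\nabla\psi(\x_+)^{\T}\u=\Psi'(\d)\v$. Thus
$\|\nabla\psi(\x_+)\|_{\G_+}^*\le\tau$, and Lemma~\ref{dual} applies at $\x_+$.

By (\ref{dpsi}), $\Psi''(\d)[\v,\v]$ equals $\mu\|\A_+\u\|^2$ plus the second
derivative of $L(\RR(\cdot),\bar\lam_+)$ at $\d$ in the direction $\v$. We have
$L(\cdot,\bar\lam_+)=L(\cdot,\lam_+)+(\lam_+-\bar\lam_+)^{\T}\c$ and
$(\c\circ\RR)''=\D\q''$. Hence
\begin{align*}
\Psi''(\d)[\v,\v]={}&\u^{\T}\nabla_{\x}^2L(\x_+,\lam_+)\u+\mu\|\A_+\u\|^2\\
&+\nabla_{\x}L(\x_+,\lam_+)^{\T}\RR''(\d)[\v,\v]
+(\lam_+-\bar\lam_+)^{\T}\D\q''(\d)[\v,\v].
\end{align*}
The third term is at most $\tau\sqrt{\gamma_+}\,C_1/\gamma\le2C_1\rho\le1$. The
fourth is at most $(\mu/50)/(10\mu)\le1$. The left side is at least $-2$. With
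(\ref{normcomp}), we obtain
\[
\u^{\T}\nabla_{\x}^2L(\x_+,\lam_+)\u+\|\u\|_{\G_+}^2\ge-4\ge-16\|\u\|_{\G_+}^2 ,
\]
which implies the second condition in (\ref{centered}).
\end{proof}

We next show that each test in a cycle, when it is triggered, leads to a
sufficient decrease.

\begin{lemma}\label{nofail}
A cycle with $\kappa\ge\bar\kappa$ does not end with failure.
\end{lemma}
\begin{proof}
Suppose that the cycle ends in Step 1. Then $\Psi''(\0)[\u,\u]<-1$. The odd terms
cancel when the Taylor expansions at $\pm2\delta\u$ are averaged, so (\ref{key})
gives
\[
\tfrac12\big(\Psi(2\delta\u)+\Psi(-2\delta\u)\big)-\Psi(\0)
\le-2\delta^2+\frac{8\delta^3}{6\tau}\le-\delta^2 .
\]
Hence one of the two steps satisfies (\ref{accept}).

In the remaining cases $\B\succeq\G$. As $\chi'''=\Psi'''$, Lemma~\ref{cubic}
shows that $\|\chi'''(\d)-\cT\|_{\B}^*\le a/\tau$ whenever $\|\d\|_{\B}\le a\tau$
and $1\le a\le\sqrt{\ell+1}$. For such $\d$,
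\begin{equation}\label{taylor}
\Psi(\d)-\Psi(\0)\le\chi(\d)-\chi(\0)\le\chi'(\0)\d+\tfrac12\|\d\|_{\B}^2
+\tfrac16\cT[\d]^3+\frac{a}{6\tau}\|\d\|_{\B}^3 .
\end{equation}
Put $\eta=\|\bxi^1\|_{\B}=\|\chi'(\0)\|_{\B}^*$.

Suppose that the cycle ends in Step 2, so $\eta>3\delta$. Consider the odd
function $\zeta(t)=-\eta t+\cT[\u]^3t^3/6$. By (\ref{taylor}),
$\Psi(t\u)-\Psi(\0)\le\zeta(t)+0.501t^2$ for $|t|\le2\delta$. If all four steps
violated (\ref{accept}), we would have $|\zeta(\delta)|\le1.51\delta^2$ and
$|\zeta(2\delta)|\le3.01\delta^2$. This would give
$6\eta\delta=\zeta(2\delta)-8\zeta(\delta)<18\delta^2$, a contradiction.

Now let $\eta\le3\delta$. We show by induction that, for every pass $j$ of Step 3
that is executed,
\begin{equation}\label{contract}
\|\bxi^j\|_{\B}\le3\delta\,4^{1-j}.
\end{equation}
This holds for $j=1$. If it holds up to $j$, then $\d^0,\ldots,\d^j$ have
$\B$-norm at most $4\delta\le\tau$, so Step 3(a) does not fail. Write
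$\bxi=\bxi^j$. Taylor's theorem at $\d^{j-1}$ and the Newton equation give
\begin{gather}
\|\H^j-\H^{j-1}-\cT[\bxi]\|_{\B}^*\le\|\bxi\|_{\B}/\tau,\label{N1}\\
\|\chi'(\d^j)-\tfrac12\cT[\bxi,\bxi]\|_{\B}^*\le\|\bxi\|_{\B}^2/(2\tau),
\label{N2}\\
\chi(\d^j)-\chi(\d^{j-1})\le-\tfrac12\bxi^{\T}\H^{j-1}\bxi+\tfrac16\cT[\bxi]^3
+\|\bxi\|_{\B}^3/(6\tau).\label{N3}
\end{gather}
Here $\|\bxi\|_{\B}/\tau\le3/500$. If Step 3(b) is not triggered, then (\ref{N1})
gives $\|\cT[\bxi]\|_{\B}^*\le1/8+3/500$. By (\ref{N2}), (\ref{N3}) and
(\ref{Hpos}),
\begin{equation}\label{pass}
\|\chi'(\d^j)\|_{\B}^*\le\tfrac18\|\bxi^j\|_{\B},\qquad
\chi(\d^j)\le\chi(\d^{j-1}).
\end{equation}
By (\ref{Hpos}) again, $\|\bxi^{j+1}\|_{\B}\le\|\bxi^j\|_{\B}/6$. This completes
the induction.

Suppose that Step 3(b) is triggered in pass $j$. Then $\bxi\ne\0$, and (\ref{N1})
and (\ref{contract}) give
\[
|\cT[\v_0,\u,\u]|\ge\frac{2^{-j-2}}{3\delta\,4^{1-j}}-\frac1\tau
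=\frac1\tau\Big(\frac{500}{48}\,2^j-1\Big)\ge\frac{9\cdot2^j}{\tau}.
\]
Since $\cT$ is symmetric,
$6\cT[\v_0,\u,\u]=8\cT[\v_1]^3+8\cT[\v_2]^3-2\cT[\v_0]^3$. Hence some
$\v\in\{\pm\v_0,\pm\v_1,\pm\v_2\}$ has $\cT[\v]^3\le-3\cdot2^j/\tau$, and
$\|\v\|_{\B}\le1$. Apply (\ref{taylor}) with $a=\sqrt j$ and $\d=a\tau\v$. As
$2^j\ge2a$,
\[
\Psi(\d)-\Psi(\0)\le a^2\tau^2\Big(\frac3{500}+\frac12-\frac{a\,2^j}{2}
+\frac{a^2}6\Big)\le-\frac{j\tau^2}4\le-j\delta^2 .
\]
Thus the outcome is descent.

It remains to consider Step 4. Let $\d=\d^{\ell+1}$. By (\ref{pass}),
$\Psi(\d)\le\chi(\d)\le\Psi(\0)$. From $\B\preceq3\G/\mu$, (\ref{contract}) and
(\ref{pass}), we get
\[
\|\chi'(\d)\|_{\G}^*\le\sqrt{3/\mu}\cdot\tfrac38\,\delta\,4^{-\ell}\le\delta .
\]
Since $\|\d\|_{\G}\le4\delta$, it follows that
$\|\Psi'(\d)\|_{\G}^*\le\delta+2\|\d\|_{\G}\le9\delta\le\tau/2$. Also
$\Psi''(\d)=\H^{\ell+1}-2\G\succeq-2\G$. By Lemma~\ref{transfer}, the outcome is
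success.
\end{proof}

The next two lemmas bound the length of a run and the accuracy of its result.

\begin{lemma}\label{length}
Every run in stage $\ell$ of Algorithm~\ref{mainAlgo} ends, and it keeps
$\kappa\le2\bar\kappa$. If it starts at $\x'$ and ends at $\x''$, its number of
iterations is at most
\begin{equation}\label{count}
\frac{\psi(\x')-\psi(\x'')}{\delta^2}+C(\ell+1)^2\le C\,16^{\ell},
\end{equation}
where $\psi$ is the merit function of that run. For a run on (\ref{NP}), we also
have $\|\h(\x'')\|^2\le C\mu$.
\end{lemma}
\begin{proof}
Initially $\kappa=\mu\le\bar\kappa$, and by Lemma~\ref{nofail} it is doubled only
when it is below $\bar\kappa$. Hence $\kappa\le2\bar\kappa$, and there are at
most $\log_2(2\bar\kappa/\mu)\le C(\ell+1)$ failures. A failure or a success
takes at most $\ell+1$ iterations and does not increase $\psi$. A descent cycle
with $j$ iterations decreases $\psi$ by at least $j\delta^2$. Since $\psi$ is
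bounded below on the iterates by (H1), the run ends, and the first bound in
(\ref{count}) holds.

Let $\beta(\x)=\sum_i\ln(M/g_i(\x))$, which is nonnegative at the iterates, and
let $C_0=2M+M^2$. A run on (\ref{NP}) starts with $\|\h(\x')\|^2\le\mu$, so
\begin{equation}\label{drop}
0\le\psi(\x')-\psi(\x'')\le C_0+\mu\beta(\x')-\mu\beta(\x'')
-\frac{\|\h(\x'')\|^2}{2\mu}.
\end{equation}
For a run on (\ref{FP}), the same holds without the last term. Thus a run
increases $\mu\beta$ by at most $C_0$. A stage has at most two runs, and passing
to the next stage divides $\mu\beta$ by $8$. By induction, $\mu\beta(\x')\le C$
for every run. Now (\ref{drop}) gives $\psi(\x')-\psi(\x'')\le C$ and, for
(\ref{NP}), $\|\h(\x'')\|^2\le C\mu$. The second bound in (\ref{count}) follows
from (\ref{param}).
\end{proof}

The accuracy reached in stage $\ell$ is measured by
$\epsilon_\ell=16^{-\ell(2+\nu)/(3+\nu)}$. From (\ref{param}) and (\ref{kbar}),
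\begin{equation}\label{scales}
\mu\le\epsilon_\ell\le\mu^{8/9},\qquad
\tau\sqrt{\bar\kappa}\le C\epsilon_\ell,\qquad
\bar\kappa\le C\epsilon_\ell^{(1+\nu)/(2+\nu)} .
\end{equation}

\begin{lemma}\label{accuracy}
A run on (\ref{NP}) in stage $\ell$ returns $(\x,\lam)$ with $\s>\0$, $\z>\0$,
$\|\lam\|\le C$, $\|\h(\x)\|\le C\mu$ and $\|\k(\x,\lam)\|\le C\epsilon_\ell$.
Moreover, for all $\u$ with $\nabla\h(\x)^{\T}\u=\0$,
\begin{equation}\label{second}
\u^{\T}\big(\nabla_{\x}^2L(\x,\lam)+21\,\nabla\g(\x)\S^{-1}\Z\nabla\g(\x)^{\T}\big)\u
\ge-C\epsilon_\ell^{(1+\nu)/(2+\nu)}\|\u\|^2 .
\end{equation}
A run on (\ref{FP}) returns $(\x,\z)$ with $\s>\0$, $\z>\0$ and
$\|\k_F(\x,\z)\|\le C\epsilon_\ell$.
\end{lemma}
\begin{proof}
Consider a run on (\ref{NP}). Its result is centered, with
$\kappa\le2\bar\kappa$. Lemma~\ref{dual} and (\ref{scales}) give $\z>\0$,
$\|\Z\s\|\le C\mu$ and $\|\nabla_{\x}L(\x,\lam)\|\le C\epsilon_\ell\sqrt Y$.
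Lemmas~\ref{dual} and \ref{length} give
$\|\h(\x)\|\,\|\y\|\le\|\h(\x)\|^2/\mu+\|\h(\x)\|\le C$. By (H2),
\[
\sigma\|\lam\|\le\|\nabla f(\x)-\nabla_{\x}L(\x,\lam)\|+\|\h(\x)\|\,\|\y\|
+\|\Z\s\|\le C+C\sqrt Y .
\]
On the other hand, $\|\lam-\bar\lam\|\le Y/100$ by Lemma~\ref{dual} and
(\ref{Dinv}), so $\|\lam\|\ge0.99Y-1$. Hence $Y\le C$ and $\|\lam\|\le C$. It
follows that $\|\h(\x)\|\le\mu Y\le C\mu$ and
$\|\k(\x,\lam)\|\le C\epsilon_\ell$.

If $\nabla\h(\x)^{\T}\u=\0$, then
$\u^{\T}\G\u=\sum_i\mu s_i^{-2}(\nabla g_i(\x)^{\T}\u)^2+\kappa Y\|\u\|^2$. Since
$20\mu\le21z_is_i$, (\ref{second}) follows from (\ref{centered}) and
(\ref{scales}). For (\ref{FP}) the argument is the same, with no $\y$ and no
equality constraints.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (H1) and (H2), and let $\epsilon\in(0,1]$. There is a constant $C$,
depending only on $M$, $\sigma$, $p$ and $\min_ig_i(\x^0)$, such that
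Algorithm~\ref{mainAlgo} has the following properties.
\begin{enumerate}
\item[(i)] Every pair $(\x,\lam)$ returned in Step 2 of stage $\ell$ satisfies
$\|\lam\|\le C$, $\|\k(\x,\lam)\|\le C\epsilon_\ell$ and the second-order
condition (\ref{second}).
\item[(ii)] The algorithm stops after at most
\[
C\,\epsilon^{-(3+\nu)/(2+\nu)}
\]
iterations, that is, $C\epsilon^{-4/3}$ if $\nu=1$. It returns either an
$\epsilon$-KKT point or an infeasible $\epsilon$-stationary point with
$\|\h(\x)\|\ge\sigma-\epsilon$.
\item[(iii)] If (H2) holds without the term $\|\h(\x)\|^2\|\y\|^2$, as it does
under (B1) and (B2), and $\epsilon<\sigma$, then it returns an $\epsilon$-KKT
point.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is contained in Lemma~\ref{accuracy}. Let $(\x,\z)$ be the result of a
run on (\ref{FP}). Applying (H2) to the vector $(-\h(\x),\z)$ gives
\begin{equation}\label{dich}
\sigma\|\h(\x)\|\le\|\k_F(\x,\z)\|+\|\h(\x)\|^2 .
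\end{equation}
By Lemma~\ref{accuracy}, there is thus a constant $C_2$ such that either
\begin{equation}\label{far}
\|\h(\x)\|\ge\sigma/2\quad\text{and}\quad
\|\k_F(\x,\z)\|\le C_2\epsilon_\ell\|\h(\x)\|,
\end{equation}
or $\|\h(\x)\|\le2\|\k_F(\x,\z)\|/\sigma\le C_2\epsilon_\ell$. We take $C_2$ at
least as large as the constant in (i). Since $\epsilon_\ell^2\le\mu^{16/9}$,
there is $\ell_0\le C$ such that $(C_2\epsilon_\ell)^2\le\mu$ for
$\ell\ge\ell_0$. In such a stage, the condition of Step 2 is therefore met unless
Step 1 has ended with (\ref{far}).

Let $\ell_*$ be the least $\ell\ge\ell_0$ with $C_2\epsilon_\ell\le\epsilon$. If
stage $\ell_*$ is reached, then (\ref{far}) or (i) shows that one of the two
stopping tests is satisfied. By Lemma~\ref{length}, the total number of
iterations is at most
\[
\sum_{\ell\le\ell_*}C\,16^\ell\le C\,\epsilon_{\ell_*}^{-(3+\nu)/(2+\nu)}
\le C\,\epsilon^{-(3+\nu)/(2+\nu)} .
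\]
The last inequality holds because either $\ell_*=\ell_0$ or
$8\epsilon_{\ell_*}\ge\epsilon_{\ell_*-1}>\epsilon/C_2$. At an infeasible
$\epsilon$-stationary point, (\ref{dich}) gives
$\sigma\le\epsilon+\|\h(\x)\|$. This proves (ii). Under the hypothesis of (iii),
(\ref{dich}) holds without its last term, so such a point would give
$\sigma\le\epsilon$.
\end{proof}

\begin{remark}
When the algorithm returns an $\epsilon$-KKT point, Lemma~\ref{dual} gives
$0.99\mu\le\|\Z\s\|\le\epsilon$. For $\nu=1$ we have $\epsilon_\ell=\mu$, so
(\ref{second}) holds at that point with right side $-C\epsilon^{2/3}\|\u\|^2$.
\end{remark}

On a convex problem the merit function can decrease only slightly within a late
stage, and (\ref{count}) gives a better bound.

\begin{corollary}\label{convex}
In addition to (H1) and (H2), assume that $f$ is convex, $\h$ is affine, the
$g_i$ are concave, and all iterates lie within distance $M$ of a solution $\x^*$
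of (\ref{NP}). Then Algorithm~\ref{mainAlgo} stops after at most
$C\epsilon^{-1/(2+\nu)}$ iterations. If $\epsilon\le1/C$, it returns an
$\epsilon$-KKT point with $f(\x)\le f(\x^*)+C\epsilon$.
\end{corollary}
\begin{proof}
Let $(\x,\z)$ be the result of a run on (\ref{FP}). The function
$\frac12\|\h\|^2-\z^{\T}\g$ is convex and is nonpositive at $\x^*$. Hence
\begin{equation}\label{cvxfeas}
\tfrac12\|\h(\x)\|^2\le(\sqrt p+M)\|\k_F(\x,\z)\| .
\end{equation}
With Lemma~\ref{accuracy}, this excludes (\ref{far}) for large $\ell$. Step 2 is
then executed, and it ends with $\|\h(\x)\|^2\le C\mu^2\le\mu/8$. So there is
$\ell_1\le C$ such that each stage $\ell>\ell_1$ consists of one run on
(\ref{NP}), started at the pair $(\x,\lam)$ returned in Step 2 of stage $\ell-1$.

Let $\vartheta(t)=t-1-\ln t\ge0$. In such a stage, up to a constant independent
of $\x'$,
\[
\psi(\x')=L(\x',\lam)+\frac{\|\h(\x')+\mu\y\|^2}{2\mu}
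+\mu\sum_{i=1}^p\vartheta\Big(\frac{z_ig_i(\x')}{\mu}\Big).
\]
The last two terms are nonnegative. At $\x'=\x$ they are at most $C\mu$, because
$\|\h(\x)+\mu\y\|\le C\mu$ and $z_ig_i(\x)/\mu\in[7,9]$. By convexity,
$L(\x',\lam)\ge L(\x,\lam)-2M\|\nabla_{\x}L(\x,\lam)\|$ at every iterate $\x'$.
The run therefore decreases $\psi$ by at most $C\epsilon_\ell$. By (\ref{count}),
it takes at most $C\epsilon_\ell16^\ell=C\epsilon_\ell^{-1/(2+\nu)}$ iterations.
Summing up to $\ell_*$ proves the iteration bound.

At an infeasible $\epsilon$-stationary point, Theorem~\ref{main}(ii) and
(\ref{cvxfeas}) give $\sigma-\epsilon\le\|\h(\x)\|\le C\epsilon$, which is
impossible for small $\epsilon$. At the returned $\epsilon$-KKT point,
$f(\x)\le L(\x,\lam)+C\epsilon\le L(\x^*,\lam)+C\epsilon\le f(\x^*)+C\epsilon$.
\end{proof}

\section{Three examples}\label{sec:examples}

\subsection{A simple problem that violates (B3)}

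Consider
\[
\min\ x-x^2\qquad\text{s.t.}\qquad 1-x^2\ge0,
\]
started at $x=0$ with the slack and the multipliers equal to one. There
$\nabla_x^2L=0$, $\nabla g=0$ and $\nabla_xL=1$. The first row of the linear
system for the tangent of the arc in \cite{yang24} reads $0=1$, so the algorithms
of that paper cannot take a step.

For Algorithm~\ref{mainAlgo} we may take $\cX=[-1,1]$. Then (H1) holds with
$\nu=1$, and (H2) holds with $\sigma=1$ because $4x^2+(1-x^2)^2\ge1$. The KKT
points are the local minimizers $\pm1$ and the maximizer $1/2$. Along KKT
approximations that tend to $1/2$, the matrix in (\ref{second}) tends to $-2$.
Hence the results of the stages can accumulate only at $\pm1$.

\subsection{The role of the second correction}

Let $h(\x)=x_2+x_1^2+x_1x_2$, $g\equiv1$, $\x=\0$ and $\d=(t,0)$ with $|t|\le1$.
Up to terms of order $\mu^2t^2$,
\[
h(\d)=t^2,\qquad h(\u_1(\d))=-t^3,\qquad h(\u_2(\d))=t^4 .
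\]
For $\nu=1$, the analysis uses steps of length about
$\tau/\sqrt{\bar\kappa}$, which is of order $\mu^{1/3}$, and it gains a decrease
of order $\mu^{4/3}$. At $t=\mu^{1/3}$, the penalty term $h^2/(2\mu)$ has order
$\mu^{1/3}$ on the straight line, $\mu$ after one correction, and $\mu^{5/3}$
after two. Only the last is smaller than the decrease, which explains the form of
(\ref{arc}).

\subsection{Sharpness of the exponent}

We use the hard instances of Carmon, Duchi, Hinder and Sidford in the following
unscaled form.

\begin{proposition}[\cite{cdhs20}]
There is an absolute constant $c$ with the following property. For every
integer $K\ge1$ and every deterministic method that may query derivatives of all
orders, there are a dimension $n$ and a smooth $F:\R^n\to\R$ such that
$|F|\le cK$, $\|\nabla F\|\le c\sqrt K$, the derivatives of orders two to four
have norm at most $c$, and $\|\nabla F\|>1$ at the first $K$ points queried.
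\end{proposition}

Let $t=\epsilon^{1/(2+\nu)}$, $K=\lfloor t^{-(3+\nu)}\rfloor$ and
$f(\x)=t^{3+\nu}F(\x/t)$, with $m=0$ and $g\equiv1$. Then $f$ and its first three
derivatives are bounded by $c$, and
\[
\|f'''(\x)-f'''(\x')\|\le c\,t^\nu\min\{2,\|\x-\x'\|/t\}\le2c\|\x-\x'\|^\nu .
\]
So (H1) and (H2) hold on $\R^n$ with absolute constants. At each of the first $K$
queries, $\|\k(\x,\lam)\|\ge\|\nabla f(\x)\|>\epsilon$ for every $\lam$. In view
of Remark~\ref{cost}, the exponent in Theorem~\ref{main}(ii) is optimal among
dimension-free evaluation bounds for deterministic methods, including methods
that evaluate third derivatives.

\section{Conclusions}\label{sec:conclusions}

We have given an arc-search interior-point algorithm that solves nonconvex
problems with equality and inequality constraints to accuracy $\epsilon$, in the
sense of Section~\ref{sec:problem}, in $O(\epsilon^{-4/3})$ iterations when the
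third derivatives are Lipschitz continuous. It uses only first and second
derivatives and needs no assumption on the invertibility of the Hessian. The
twice corrected arc removes the effect of constraint curvature from the merit
function to the order needed, so the constraints do not change the optimal
exponent. Whether this exponent can be reached at a similar cost per iteration
without a linear independence condition remains open, and the practical
performance of the method has yet to be tested.

\begin{thebibliography}{99}

\bibitem{ams08} P.-A. Absil, R. Mahony and R. Sepulchre, \emph{Optimization
Algorithms on Matrix Manifolds}, Princeton University Press, 2008.

\bibitem{bgmst16} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'{\i}nez, S. A.
Santos and Ph. L. Toint, Evaluation complexity for nonlinear constrained
optimization using unscaled KKT conditions and high-order models, \emph{SIAM J.
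Optim.} 26 (2016).

\bibitem{bhn99} R. H. Byrd, M. E. Hribar and J. Nocedal, An interior point
algorithm for large-scale nonlinear programming, \emph{SIAM J. Optim.} 9 (1999).

\bibitem{cdhs17} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, ``Convex until
proven guilty'': dimension-free acceleration of gradient descent on non-convex
functions, \emph{Proc. ICML}, 2017.

\bibitem{cdhs20} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds
for finding stationary points I, \emph{Math. Program.} 184 (2020).

\bibitem{cgt17} C. Cartis, N. I. M. Gould and Ph. L. Toint, Evaluation complexity
bounds for smooth constrained nonlinear optimisation using scaled KKT conditions,
high-order models and the criticality measure $\chi$, arXiv:1705.04895, 2017.

\bibitem{do26} N. Dimou and M. J. O'Neill, A sequential cubic programming method
with second-order complexity guarantees for equality constrained optimization,
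arXiv:2604.02747, 2026.

\bibitem{dg25} N. Doikov and G. N. Grapiglia, On the complexity of lower-order
implementations of higher-order methods, arXiv:2510.07992, 2025.

\bibitem{ettz96} A. S. El-Bakry, R. A. Tapia, T. Tsuchiya and Y. Zhang, On the
formulation and theory of the Newton interior-point method for nonlinear
programming, \emph{J. Optim. Theory Appl.} 89 (1996).

\bibitem{fm68} A. V. Fiacco and G. P. McCormick, \emph{Nonlinear Programming:
Sequential Unconstrained Minimization Techniques}, Wiley, 1968.

\bibitem{hh26} F. Hamad and O. Hinder, An adaptive interior-point method with
backtracking line search for convex constrained optimization, arXiv:2607.12318,
2026.

\bibitem{hz26} C. He and S. Zhang, Proximal point Newton methods for nonconvex
optimization, arXiv:2610.36256, 2026.

\bibitem{hy18} O. Hinder and Y. Ye, Worst-case iteration bounds for log barrier
methods for problems with nonconvex constraints, arXiv:1807.00404, 2018.

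\bibitem{mp82} D. Q. Mayne and E. Polak, A superlinearly convergent algorithm for
constrained optimization problems, \emph{Math. Programming Study} 16 (1982).

\bibitem{nesterov21} Yu. Nesterov, Superfast second-order methods for
unconstrained convex optimization, \emph{J. Optim. Theory Appl.} 191 (2021).

\bibitem{pei26} Y. Pei, Y. Lin, S. Fu, Z. Li and D. Zhu, A second-order descent
interior-point algorithm for optimization with general inequality constraints,
arXiv:2612.44691.

\bibitem{wb06} A. W\"achter and L. T. Biegler, On the implementation of an
interior-point filter line-search algorithm for large-scale nonlinear
programming, \emph{Math. Program.} 106 (2006).

\bibitem{yiy22} M. Yamashita, E. Iida and Y. Yang, An infeasible interior-point
arc-search algorithm for nonlinear constrained optimization, \emph{Numer.
Algorithms} 89 (2022).

\bibitem{yang13} Y. Yang, A polynomial arc-search interior-point algorithm for
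linear programming, \emph{J. Optim. Theory Appl.} 158 (2013).

\bibitem{yang24} Y. Yang, An arc-search interior-point algorithm for nonlinear
constrained optimization, arXiv:2406.00436, 2024.

\end{thebibliography}
\end{document}
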